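\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{Rem}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Stochastic Block Models for Multiplex networks with many layers:
the limits of consistent estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiplex network with $K$ layers, each pair of individuals displays one of $2^K$ patterns of ties. The multiplex stochastic block model leaves the law of this pattern unrestricted. Barbillon, Donnet, Lazega and Bar-Hen studied the consistency of its maximum likelihood and variational estimators for fixed $K$. We determine how fast $K$ may grow with the number $n$ of nodes. For a fixed small separation between the blocks, both estimators are consistent if $2^K=o(n^2)$, with no lower bound on the connection probabilities and no assumption on rates of convergence. This order is optimal: beyond it, the estimated block proportions can converge to the uniform vector whatever their true value. The network nevertheless remains informative. Another estimator of the proportions is consistent at rate $n^{-1/2}$, and asymptotically as accurate as if the blocks were observed, as long as $2^K=o(n^{5/2})$. No estimator is uniformly consistent when $2^K\gg n^{5/2}$. Both thresholds are obtained up to constant factors for vanishing separations as well, which covers sparse networks.
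\end{abstract}

\section{Introduction}

Relational surveys seldom record a single kind of tie. Advice, collaboration and exchange of resources are collected on the same individuals, and the result is a multiplex network whose layers depend on one another. Two groups of individuals may look alike in every layer and differ only in the way their ties occur together.

\citet{BDLB} therefore extended the stochastic block model (SBM) of \citet{NS} by giving each pair of blocks an arbitrary law on $\{0,1\}^K$. Their main statistical result (Theorems A.2 and B.1 of that paper), adapted from \citet{CDP}, is the consistency of the maximum likelihood and variational estimators. It is stated for fixed $K$, with nonzero probabilities bounded away from zero. For the block proportions, it also assumes an unproved rate of convergence of the estimated connection probabilities. The authors point to the exponential number of parameters as an obstacle to larger $K$. This obstacle is met early. Their two layers aggregate twelve relations, which allow $4096$ patterns, while their $95$ researchers form $8930$ ordered pairs.

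Other work has not settled this question. For binary networks, \citet{BCCZ} proved asymptotic normality of both estimators without any assumed rate, and \citet{BKM} and \citet{MT} treated one-dimensional exponential families. \citet{HXA}, \citet{PC} and \citet{LZZ} let $K$ grow, with layers that are independent given the blocks. \citet{BC} allow dependent layers, but draw the signal from the connection probabilities of the separate layers. A multiplex SBM is also a labeled SBM with $2^K$ labels. Optimal clustering in that model is due to \citet{YP} for a fixed number of labels. \citet{XJL} allow this number to diverge, although more slowly than $n$. The general bounds of \citet{ADL} hold for any set of labels, with known laws.

In this paper, we find the range of $K$ in which the two estimators are consistent, and the larger range in which the block proportions can be estimated at all. For a fixed separation between blocks, the first ends at $K\approx2\log_2n$ and the second at $K\approx\frac52\log_2n$. Across the second threshold, a change of $2^K$ by a constant factor takes the best possible error from order $n^{-1/2}$ to order $1$.

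Several ideas come from elsewhere. Bounding empirical divergences uniformly over assignments follows \citet{CWA}, here with an inequality of \citet{Agr}. Supervised classification is known to be possible with fewer observations than symbols \citep{HM,GP,GHP}. The exponent $5/2$ can be anticipated from the last two papers by taking $n^2$ training and $n$ test observations, and Lemma~\ref{lem:contrast} is a real-valued Hellinger variant of the separating sets of \citet{GHP}. Validating classifiers by their agreement comes from co-training \citep{DLM}. Estimating their error rates without labels comes from latent class analysis \citep{DS,AMR}. Our lower bound combines the paired symbols of \citet{Pan} with the heavy and light symbols of \citet{Batu} and \citet{DK}.

Section~\ref{sec:model} recalls the model and the estimators. Section~\ref{sec:results} gives the two thresholds, which are discussed in Section~\ref{sec:disc}. The detailed statements and their proofs are in Appendices~\ref{app:ml}, \ref{app:vote} and~\ref{app:lower}.

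\section{Multiplex stochastic block model}\label{sec:model}

\subsection{Model and assumptions}

There are $n$ nodes, $N=n(n-1)$ \emph{dyads} $e=(i,j)$ with $i\ne j$, and $M=2^K$ \emph{patterns} $w\in\{0,1\}^K$. Write $[Q]=\{1,\dots,Q\}$. A parameter $\theta=(\alpha,\pi)$ consists of a law $\alpha$ on $[Q]$ and laws $\pi_{ql}$ on $\{0,1\}^K$. The latent blocks $Z_i$ are independent, the observations $X_{ij}$ are independent given $Z$, and
\[
\P(Z_i=q)=\alpha_q,\qquad \P(X_{ij}=w\mid Z)=\pi_{Z_iZ_j}(w).
\]
Let $h^2(p,p')=\sum_w(\sqrt{p(w)}-\sqrt{p'(w)})^2$. Recall that $h$ is a distance, that it dominates the total variation distance, and that $h^2(p,p')\le\KL(p\|p')$.

We fix $Q\ge2$ and $\gamma\in(0,1/Q)$. For $s\in(0,1]$, let $\Theta(K,s)$ be the set of parameters satisfying the following two conditions.

\smallskip
\noindent\emph{Separation}: for all $q\ne q'$, there is $l$ such that $h^2(\pi_{ql},\pi_{q'l})\ge s$ or $h^2(\pi_{lq},\pi_{lq'})\ge s$.

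\noindent\emph{Block sizes}: $\alpha_q\ge\gamma$ for all $q$.
\smallskip

The true parameter $\theta^*=(\alpha^*,\pi^*)$ belongs to $\Theta(K,s)$. All of $K$, $s$ and $\theta^*$ may depend on $n$. The letters $c$ and $C$ denote positive constants that depend only on $(Q,\gamma)$ and may change from line to line. We always assume that $n$ exceeds such a constant.

For $z\in[Q]^n$, let $a(z)$ be the vector of its block frequencies, and let $\bar\alpha=a(Z)$. Thus $\bar\alpha$ is the maximum likelihood estimator of $\alpha^*$ when the blocks are observed. We write $d(\alpha,\alpha')$ for the minimum of $\|\alpha-\alpha'\|_1$ over permutations of the coordinates of $\alpha$.

\begin{Rem}\label{rem:assumptions}
A fixed parameter satisfying Assumptions $\cA_1$ and $\cA_3$ of \citet{BDLB} belongs to $\Theta(K,s)$ for some $s>0$. Their Assumption $\cA_2$, which bounds the nonzero probabilities from below, is not used here.
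\end{Rem}

\subsection{Maximum likelihood and variational estimators}

For a law $R$ on $[Q]^n$, put
\begin{equation}\label{eq:F}
\cF(R,\theta)=\E_{z\sim R}\Big[\log p(X\mid z;\pi)+n\sum_q a_q(z)\log\alpha_q\Big]+\Ent(R),
\end{equation}
where $p(X\mid z;\pi)=\prod_{i\ne j}\pi_{z_iz_j}(X_{ij})$ and $\Ent$ is the Shannon entropy. The maximum of $\cF(\cdot,\theta)$ is the log-likelihood $\log\ell(X;\theta)$, and it is reached only at the posterior law of $Z$. Maximizing $\cF$ over all pairs $(R,\theta)$ therefore gives the maximum likelihood estimator. Restricting $R$ to product laws gives the variational estimator of \citet{DPR}.

We treat the two together: $(\widehat R,\widehat\alpha,\widehat\pi)$ denotes any global maximizer of either problem, with no constraint on $\theta$. Maximizers exist by upper semicontinuity and compactness. In both cases, optimality in $\alpha$ gives
\begin{equation}\label{eq:alphahat}
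\widehat\alpha=\E_{z\sim\widehat R}\,a(z).
\end{equation}

\section{Analysis for a growing number of layers}\label{sec:results}

\subsection{The two thresholds}

The results are expressed through two signal-to-noise ratios,
\[
J=\frac{n^2s}{n+M},\qquad\quad
I=\min\Big\{ns,\ \frac{n^7s^4}{M^2\min(M,n^2)}\Big\}.
\]
The first governs the likelihood and the second governs the estimation problem itself.

\begin{theorem}\label{theo:main}
There are positive constants $s_0,c,C,n_0$, depending only on $(Q,\gamma)$, such that the following holds for all $n\ge n_0$, $K\ge1$ and $s\le s_0$. The suprema are over $\theta^*\in\Theta(K,s)$.
\begin{enumerate}
\item[(i)] If $J\ge C$, the maximum likelihood and variational estimators satisfy, after relabeling the blocks,
\[
\sup\E\max_{q,l}h^2(\widehat\pi_{ql},\pi^*_{ql})\le C\,\frac{n+M}{n^2},\qquad
\sup\E\|\widehat\alpha-\alpha^*\|_1\le C\Big(\frac1J+\frac1{\sqrt n}\Big).
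\]
\item[(ii)] If $J\le c$, both satisfy $\sup\P\big(d(\widehat\alpha,\alpha^*)\ge 1/Q-\gamma\big)\ge1/3$.
\item[(iii)] If $I\ge C$, the estimator $\check\alpha$ of Appendix~\ref{app:vote}, which does not use $s$, satisfies
\[
\sup\E\, d(\check\alpha,\bar\alpha)\le \frac{Ce^{-cI}}{\sqrt n},\qquad\text{and hence}\qquad
\sup\E\, d(\check\alpha,\alpha^*)\le \frac{C}{\sqrt n}.
\]
\item[(iv)] If $I\le c$, every estimator $\widetilde\alpha$ satisfies $\sup\P\big(d(\widetilde\alpha,\alpha^*)\ge 1/Q-\gamma\big)\ge1/3$.
\end{enumerate}
Parts (i) and (iii) hold for all $s\le1$.
\end{theorem}

\begin{proof}
Since $\E\|\bar\alpha-\alpha^*\|_1\le\sqrt{Q/n}$, parts (i), (iii) and (iv) follow from Theorems~\ref{theo:consist}, \ref{theo:vote} and~\ref{theo:lower}.

For (ii), let $\iota$ be the constant of Theorem~\ref{theo:lower}. If $ns\le\iota$, that theorem applies. Otherwise $n<n^2s/\iota$. Then $J\le c$ gives $M\ge(1/c-1/\iota)n^2s$, and we also have $n^2\ge n^2s/s_0$. For $c$ and $s_0$ small enough, Theorem~\ref{theo:fail} thus applies with $\eta=1/Q-\gamma$. We take for $\alpha^*$ the vector
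\begin{equation}\label{eq:alphaprime}
\alpha^\circ=\Big(\gamma,\frac{1-\gamma}{Q-1},\dots,\frac{1-\gamma}{Q-1}\Big),
\end{equation}
whose distance to the uniform vector is $2(1/Q-\gamma)$.
\end{proof}

When $K$ and $\theta^*$ are fixed, $J$ has order $n$. By Remark~\ref{rem:assumptions}, part (i) then gives both consistency theorems of \citet{BDLB}, without Assumption $\cA_2$ and without their assumptions on rates.

\subsection{Dense and sparse networks}

Let $s=s_0n^{-a}$ with $0\le a<1$, and let $K/\log_2n$ converge. The case $a>0$ includes sparse networks, in which a dyad carries a tie with probability of order $n^{-a}$. By Theorem~\ref{theo:main}, uniform consistency holds when the limit is below the value in Table~\ref{tab}, and fails when it is above. The threshold for the likelihood is strictly the smaller one for every $a$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
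 & $a=0$ & $0<a\le1/4$ & $1/4<a<1$\\
\hline
Maximum likelihood and variational estimators & $2$ & $2-a$ & $2-a$\\
Best estimator of the proportions & $5/2$ & $5/2-2a$ & $(7-4a)/3$\\
\hline
\end{tabular}
\caption{Critical values of $K/\log_2n$.}\label{tab}
\end{table}

\paragraph{Efficiency.}
Suppose that $I\to\infty$ and that $\alpha^*$ is fixed. By (iii), after relabeling,
\[
\sqrt n\,(\check\alpha-\alpha^*)\longrightarrow
\mathcal N\big(0,\mathrm{diag}(\alpha^*)-\alpha^*\alpha^{*\intercal}\big)
\quad\text{in law}.
\]
This is the limit obtained when the blocks are observed. It holds even when the model has many more parameters than there are dyads.

\paragraph{Connection probabilities.}
When $I\ge C$, Theorem~\ref{theo:vote} also estimates the joint law of any given $k\le K$ layers, for each pair of blocks. The $\ell^1$ error is of order at most $2^{k/2}/n+e^{-cI}/\sqrt n$. The first term is the usual bound for empirical frequencies with known blocks.

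\section{Discussion}\label{sec:disc}

The likelihood fails through an incidental parameter effect, in the sense of \citet{NeySco}. A pattern seen once, in a pair of blocks containing $m$ dyads, is fitted with probability $1/m$. Such patterns reward partitions into blocks of equal size, whatever the structure of the network. Once they are numerous enough, this reward exceeds the signal. The estimator of Appendix~\ref{app:vote} avoids the effect by evaluating each rule on dyads that were not used to build it.

Our results have several limits. The thresholds are worst-case statements over $\Theta(K,s)$ with $Q$ fixed, and we do not identify their constants. Part (i) of Theorem~\ref{theo:main} concerns global maximizers, not the iterates of an EM algorithm. For a single layer, the limit laws of \citet{BCCZ} are more precise than its bounds. Finally, $\check\alpha$ requires a search of exponential size. We do not know whether the exponent $5/2$ can be reached in polynomial time.

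\appendix

\section{Convergence of the maximum likelihood and variational estimates}\label{app:ml}

\subsection{Consistency}

\begin{theorem}\label{theo:consist}
Let $\theta^*\in\Theta(K,s)$ and $J\ge C$. With probability at least $1-Ce^{-cn}$, every maximizer satisfies, after relabeling,
\[
\max_{q,l}h^2(\widehat\pi_{ql},\pi^*_{ql})\le C\,\frac{n+M}{n^2},\qquad
\|\widehat\alpha-\bar\alpha\|_1\le C\Big(\frac1J+\frac1{\sqrt n}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: a uniform bound.}
\citet{Agr} proved that the empirical law $\widehat p$ of $m$ independent draws from a law $p$ on $M$ points satisfies
\[
\E\exp\{t\,m\,\KL(\widehat p\|p)\}\le(1-t)^{-(M-1)},\qquad 0\le t<1 .
\]
For $z\in[Q]^n$, divide the dyads into at most $Q^4$ nonempty \emph{cells} according to the value $(q,l,a,b)$ of $(Z_i,Z_j,z_i,z_j)$. Let $N_{qlab}$ be the size of a cell and $\widehat p_{qlab}$ the empirical law of its patterns. Put
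\[
G(z)=\sum_{q,l,a,b}N_{qlab}\,\KL(\widehat p_{qlab}\|\pi^*_{ql}).
\]
The cells are independent given $Z$, so $\E e^{G(z)/2}\le2^{Q^4M}$. A union bound gives, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:G}
\max_zG(z)\le C(n+M).
\end{equation}
We work on this event. We also assume that every true block has at least $\gamma n/2$ nodes, which fails with probability at most $Ce^{-cn}$.

Let $D(z)=\sum_{i\ne j}h^2(\pi^*_{Z_iZ_j},\widehat\pi_{z_iz_j})$. In each cell,
\[
\KL(\widehat p\|\widehat\pi_{ab})\ge h^2(\widehat p,\widehat\pi_{ab})
\ge\tfrac12h^2(\pi^*_{ql},\widehat\pi_{ab})-\KL(\widehat p\|\pi^*_{ql}).
\]
Summing over the cells, we obtain
\[
\log p(X\mid Z;\pi^*)-\log p(X\mid z;\widehat\pi)\ge\tfrac12D(z)-2G(z).
\]
The point mass $\delta_Z$ is a product law. For both estimators, therefore,
\[
\E_{\widehat R}\log p(X\mid z;\widehat\pi)+n\log Q
\ge\cF(\widehat R,\widehat\theta)\ge\cF(\delta_Z,\theta^*)
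\ge\log p(X\mid Z;\pi^*)+n\log\gamma .
\]
Hence $\E_{\widehat R}D(z)\le C(n+M)$. By Markov's inequality, the assignments $z$ such that
\begin{equation}\label{eq:good}
\widehat R(z)>0\qquad\text{and}\qquad D(z)\le C(n+M)=Cn^2s/J
\end{equation}
have total $\widehat R$-mass at least $1/2$.

\textbf{Step 2: the connection probabilities.}
Let $z$ satisfy \eqref{eq:good}, and let $\sigma(q)$ be a most frequent value of $z$ in the true block $q$. Each cell $(q,l,\sigma(q),\sigma(l))$ has at least $cn^2$ dyads. For $J$ large enough, it follows that
\begin{equation}\label{eq:pi}
h^2(\pi^*_{ql},\widehat\pi_{\sigma(q)\sigma(l)})\le C(n+M)/n^2\le s/16
\qquad\text{for all }q,l.
\end{equation}
By separation and the triangle inequality, $\sigma$ is injective, so it is a permutation.

Suppose that $Z_i=q$ and $z_i=\sigma(q')$ with $q'\ne q$, and let $l$ separate $q$ from $q'$. At least $cn$ nodes $j$ have $Z_j=l$ and $z_j=\sigma(l)$. By \eqref{eq:pi}, for each of them one of the dyads $(i,j)$, $(j,i)$ contributes at least $9s/16$ to $D(z)$. These dyads have exactly one misassigned end, so none is counted twice. Thus
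\begin{equation}\label{eq:ham}
\#\{i:z_i\ne\sigma(Z_i)\}\le CD(z)/(ns)\le Cn/J.
\end{equation}
Some permutation $\sigma$ is shared by a set $S$ of assignments satisfying \eqref{eq:good} with $\widehat R(S)\ge1/(2\,Q!)$. We relabel the estimator so that this permutation is the identity. Then \eqref{eq:pi} is the first claim.

\textbf{Step 3: the proportions.}
Let $\alpha'=\E_{\widehat R}[a(z)\mid S]$. By \eqref{eq:ham}, $\|\alpha'-\bar\alpha\|_1\le C/J$. It remains to show that $\|\alpha'-\widehat\alpha\|_1\le C/\sqrt n$.

For the variational estimator, $\widehat R$ is a product law, and \eqref{eq:alphahat} gives $\E_{\widehat R}\|a(z)-\widehat\alpha\|_2^2\le1/n$. Hence $\|\alpha'-\widehat\alpha\|_2^2\le2\,Q!/n$.

For the maximum likelihood estimator, $\widehat R$ is the posterior law under $\widehat\theta$. Jensen's inequality gives
\[
1\ge\frac{\ell(X;\alpha',\widehat\pi)}{\ell(X;\widehat\alpha,\widehat\pi)}
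\ge\sum_{z\in S}\widehat R(z)\prod_q\Big(\frac{\alpha'_q}{\widehat\alpha_q}\Big)^{na_q(z)}
\ge\widehat R(S)\,e^{n\KL(\alpha'\|\widehat\alpha)} .
\]
So $\KL(\alpha'\|\widehat\alpha)\le\log(2\,Q!)/n$, and Pinsker's inequality concludes.
\end{proof}

\subsection{Inconsistency for larger numbers of layers}

The following family is used here and in Appendix~\ref{app:lower}. Given $\alpha$, put
\begin{equation}\label{eq:xi}
\xi_q=\frac1{2Q}\Big(q-\sum_ll\,\alpha_l\Big),\qquad
B^t_{ql}(b)=\frac{1+b\,t\,\xi_q\xi_l}2\quad(b=\pm1,\ |t|\le1).
\end{equation}
Then $\sum_q\alpha_q\xi_q=0$ and $|\xi_q|\le1/2$. Moreover $|\xi_q-\xi_{q'}|\ge1/(2Q)$ for $q\ne q'$, and $|\xi_l|\ge1/8$ for some $l$. For this $l$, comparison with the total variation distance gives
\begin{equation}\label{eq:sep}
h^2(B^t_{ql},B^t_{q'l})\ge t^2/\Gamma\quad(q\ne q'),\qquad\text{where }\Gamma=(32Q)^2 .
\end{equation}

\begin{theorem}\label{theo:fail}
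For every $\eta>0$ there is $C_\eta$, depending only on $(\eta,Q,\gamma)$, with the following property. Assume that $\min(M,n^2)\ge C_\eta(n+n^2s)$. For every $\alpha^*$ with coordinates at least $\gamma$, there is $\pi^*$ such that $\theta^*\in\Theta(K,s)$ and both estimators satisfy
\[
\P\big(\|\widehat\alpha-(1/Q,\dots,1/Q)\|_1\le\eta\big)\ge1-\eta .
\]
\end{theorem}

\begin{proof}
We choose first a small $\kappa>0$ and then a large $C_\eta$. In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small by these choices, uniformly in all other variables. Note that $n\ge C_\eta$ and $s\le1/C_\eta$. Put $\mu=\kappa\min(M,N)/N$, so that
\begin{equation}\label{eq:negl}
n+n^2s=o(1)\,N\mu .
\end{equation}
Fix two nonzero patterns $w_{+1},w_{-1}$, and call the $M-3$ other nonzero patterns \emph{rare}. Let $\pi^*_{ql}(w_b)=\Gamma sB^1_{ql}(b)$, spread mass $\mu$ uniformly on the rare patterns, and put the remaining mass on $0$. By \eqref{eq:sep}, $\theta^*\in\Theta(K,s)$.

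Let $Y_e$ be obtained from $X_e$ by merging the rare patterns into one symbol. The profile log-likelihood splits as
\[
\Lambda(z):=\max_\pi\log p(X\mid z;\pi)=\Lambda_1(z)+\Lambda_2(z),
\]
where $\Lambda_1$ is the profile log-likelihood of $Y$ and $\Lambda_2$ is that of $X$ given $Y$.

\textbf{Step 1: $\Lambda_1$ varies little.}
Let $p_0$ be the law of $Y$ obtained by replacing $B^1$ with $B^0$. It does not depend on the blocks, so $\Lambda_1(z)\ge\log p_0(Y)$. Maximizing separately in each cell, and applying \eqref{eq:G} to the four symbols of $Y$, gives
\[
\Lambda_1(z)\le\log p(Y\mid Z;\pi^*)+Cn\le\log p_0(Y)+N_\pm\log(5/4)+Cn .
\]
Here $N_\pm$ is the number of dyads with pattern $w_{\pm1}$. It is binomial, and at most $2N\Gamma s+n$ with probability at least $1-e^{-n}$. By \eqref{eq:negl}, with probability $1-o(1)$ we have $\Lambda_1(z)=\log p_0(Y)+o(1)N\mu$ for all $z$.

\textbf{Step 2: $\Lambda_2$ rewards equal sizes.}
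Let $N_r$ be the number of dyads with a rare pattern. Draw $e=(i,j)$ uniformly among them, and put $z_e=(z_i,z_j)$. With entropies referring to this draw,
\[
\Lambda_2(z)=-N_r\,\Ent(X_e\mid z_e)
=N_r\big[\Ent(z_e)-\Ent(z_e\mid X_e)-\Ent(X_e)\big].
\]
The last term does not depend on $z$.

The dyads have a rare pattern independently, each with probability $\mu$. For given $z,a,b$, the number of those with $z_e=(a,b)$ is within $\kappa N\mu$ of its mean, except with probability at most $2\exp(-\kappa^2N\mu/3)$. For large $C_\eta$ we may take a union bound over the $Q^{n+2}$ choices. Then $N_r=(1+o(1))N\mu$, and the law of $z_e$ is within $o(1)$ of $a(z)\otimes a(z)$. Hence $\Ent(z_e)=2\,\Ent(a(z))+o(1)$ for all $z$.

The expected number of dyads whose rare pattern occurs more than once is at most $(N\mu)^2/(M-3)\le2\kappa N\mu$. With probability at least $1-2\sqrt\kappa$, this number is at most $\sqrt\kappa N\mu$. A pattern that occurs once determines $z_e$, so $\Ent(z_e\mid X_e)=o(1)$ for all $z$.

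\textbf{Step 3: conclusion.}
With probability $1-o(1)$, there is thus a number $\Lambda_0$ such that
\[
\Lambda(z)=\Lambda_0+2N\mu\,[\Ent(a(z))+o(1)]\qquad\text{for all }z.
\]
Let $z^\circ$ have block sizes as equal as possible. Comparing the maximizer with the point mass at $z^\circ$ and uniform proportions gives
\[
\E_{\widehat R}\Lambda(z)+n\log Q\ge\cF(\widehat R,\widehat\theta)\ge\Lambda(z^\circ)-n\log Q .
\]
By \eqref{eq:negl}, $\E_{\widehat R}\Ent(a(z))\ge\log Q-o(1)$. Concavity and \eqref{eq:alphahat} give $\Ent(\widehat\alpha)\ge\log Q-o(1)$, and Pinsker's inequality finishes the proof.
\end{proof}

\section{A voting estimator: principle, details and convergence}\label{app:vote}

\subsection{General principle}

One third of the nodes provides a list of panels of classifiers, the members of a panel reading disjoint sets of dyads. A second third selects a large panel whose members agree. On the last third, the panel is cut into three committees, whose disagreements are used to correct the frequencies of the votes. The three thirds then exchange roles.

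The classifiers are built from contrasts. For two samples of patterns, with counts $(k_w)$ and $(k'_w)$, the \emph{contrast} is the function
\[
f(w)=\frac{k_w-k'_w}{k_w+k'_w},\qquad\text{with }0/0=0 .
\]

\subsection{Details of the construction}

Put $\delta=\gamma/100$. Split the nodes into three fixed sets $\cA,\cB,\cC$ whose sizes differ by at most one. Nodes and dyads are ordered once and for all, and ties are broken by a fixed rule.

\textbf{Step 1: candidate panels.} A candidate consists of
\begin{itemize}
\item a size $m\le\gamma n/4$, which is a positive multiple of $3$;
\item an assignment $z\in[Q]^{\cA}$ with at least $\gamma n/4$ nodes in each class;
\item for each pair $q<q'$, a block $l$, a direction (out or in), two sample sizes $r,r'$, and a threshold in $n^{-2}\mathbb Z\cap[-1,1]$.
\end{itemize}
We describe the direction ``out''; for the direction ``in'', all dyads are reversed. Let $f$ be the contrast between the first $r$ dyads inside $\cA$ with $(z_i,z_j)=(q,l)$ and the first $r'$ with $(z_i,z_j)=(q',l)$. Only sizes $r,r'$ for which these dyads exist are allowed.

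For $v\in[m]$, let $\cA_v$ consist of the $v$th batch of $\lfloor\gamma n/(4m)\rfloor$ nodes from each class of $z$. For $i\notin\cA$, member $v$ prefers $q$ to $q'$ if the average of $f(X_{ij})$ over $\{j\in\cA_v:z_j=l\}$ exceeds the threshold. Otherwise it prefers $q'$ to $q$. Its vote $g_v(i)$ is the block it prefers to all others, or $1$ if there is none. There are at most $e^{Cn}$ candidates.

\textbf{Step 2: selection.}
A pair formed by a candidate and an assignment $y\in[Q]^{\cB}$ is \emph{accepted} if every class of $y$ has at least $\gamma|\cB|/2$ nodes and
\begin{equation}\label{eq:accept}
\#\{(i,v)\in\cB\times[m]:g_v(i)\ne y_i\}\le2\delta m|\cB| .
\end{equation}
Select an accepted pair with the largest $m$.

\textbf{Step 3: correction.}
Cut the selected panel into three committees of $m/3$ members. For $i\in\cC$, let $Y^1_i,Y^2_i,Y^3_i$ be their plurality votes, and let $\widehat T$ be the empirical law of these triples on $[Q]^3$. For $Q\times Q$ matrices $U,V,W$, put
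\[
T(U,V,W)_{abc}=\sum_qU_{qa}V_{qb}W_{qc}.
\]
Let $\cU$ be the set of triples of nonnegative matrices such that $U$ has total sum $1$ and row sums at least $\gamma/2$, the matrices $V$ and $W$ are stochastic, and all off-diagonal entries are at most $\varepsilon_0$. The constant $\varepsilon_0$ is fixed in Lemma~\ref{lem:inverse}.

Let $(\check U,\check V,\check W)$ minimize $\|T(U,V,W)-\widehat T\|_2$ over $\cU$, and let $\check\alpha^{\cC}$ be the vector of row sums of $\check U$. For each pattern $w$, define the $Q\times Q$ matrices
\[
\widehat P_{ab}(w)=\frac1{|\cC|^2}\sum_{i\ne j\in\cC}\ind\{Y^1_i=a,\ Y^1_j=b,\ X_{ij}=w\},
\qquad
\check\pi(w)=(\check U^{\intercal})^{-1}\widehat P(w)\,\check U^{-1}.
\]
The $\check\pi_{ql}$ are signed measures.

\textbf{Step 4: merging.}
Repeat Steps 1--3 with the roles $(\cB,\cC,\cA)$ and then $(\cC,\cA,\cB)$. The assignment $y$ of the second run and the votes $Y^1$ of the first run are defined on the same nodes. Relabel the second run so as to maximize their agreement, and align the third run with the second in the same way. Return
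\[
\check\alpha=\frac1n\big(|\cA|\,\check\alpha^{\cA}+|\cB|\,\check\alpha^{\cB}+|\cC|\,\check\alpha^{\cC}\big)
\]
and the $\check\pi$ of the first run. If some run accepts no pair, return a fixed parameter.

\subsection{Convergence of the estimates}

For a map $\phi$ defined on the patterns, $\phi\pi_{ql}$ denotes the image of $\pi_{ql}$ under $\phi$.

\begin{theorem}\label{theo:vote}
Let $\theta^*\in\Theta(K,s)$ and $I\ge C$. After a relabeling of the blocks,
\[
\E\|\check\alpha-\bar\alpha\|_1\le\frac{Ce^{-cI}}{\sqrt n}
\]
and, for every fixed map $\phi$ taking at most $L$ values,
\[
\E\max_{q,l}\|\phi\check\pi_{ql}-\phi\pi^*_{ql}\|_1
\le C\Big(\frac{\sqrt L}n+\frac{e^{-cI}}{\sqrt n}\Big).
\]
\end{theorem}

The proof uses two lemmas. We write $pf=\sum_wp(w)f(w)$ and $\lambda=\gamma^2n^2/64$.

\begin{lemma}\label{lem:contrast}
Let $h^2(p,p')\ge s$. Let $f$ be the contrast of independent Poisson counts $k_w,k'_w$ with means $\lambda p(w),\lambda p'(w)$, and put $\Delta=pf-p'f$. With probability at least $1-Ce^{-cnI}$,
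\[
\Delta\ge cI/n\qquad\text{and}\qquad p(f^2)+p'(f^2)\le Cn\Delta^2/I .
\]
\end{lemma}

\begin{proof}
Discard the patterns with $p(w)+p'(w)=0$, and put
\[
t_w=\lambda(p(w)+p'(w)),\qquad x_w=\frac{p(w)-p'(w)}{p(w)+p'(w)},\qquad
\Sigma=\sum_w\frac{t_w^2x_w^2}{1+t_w}.
\]
The numbers $u_w=t_wx_w^2$ satisfy $u_w\le t_w$ and $\sum_wu_w\ge\lambda h^2(p,p')\ge\lambda s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Sigma}
\Sigma\ge\sum_w\frac{u_w^2}{1+u_w}\ge\frac{(\sum_wu_w)^2}{M+\sum_wu_w}
\ge\Sigma_0:=\frac{(\lambda s)^2}{M+\lambda s}.
\end{equation}

Given $k_w+k'_w=k\ge1$, the variable $f(w)$ is an average of $k$ independent signs with mean $x_w$. Thus $\E f(w)=(1-e^{-t_w})x_w$. For $0\le y\le2$, Hoeffding's inequality (which is trivial for $k=0$) gives
\[
\P(|f(w)-x_w|\ge y)\le2\,\E e^{-(k_w+k'_w)y^2/2}
=2e^{-t_w(1-e^{-y^2/2})}\le2e^{-t_wy^2/5}.
\]
Since $|f(w)-x_w|\le2$, its sub-Gaussian norm is at most $C/\sqrt{1+t_w}$. We use the standard properties of this norm \citep[Sections 2.5--2.6]{Ver}.

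The sum $\lambda\Delta=\sum_wt_wx_wf(w)$ has independent terms. Its mean is at least $\Sigma$, because $1-e^{-t}\ge t/(1+t)$. After centering, its squared sub-Gaussian norm is at most $C\Sigma$. So $\lambda\Delta\ge\Sigma/2$ with probability at least $1-2e^{-c\Sigma}$.

Next, put $M'=\min(M,\lambda)$ and write
\[
\lambda\big(p(f^2)+p'(f^2)\big)=\sum_wt_wf(w)^2
\le\sum_{t_w\le1}t_w+2\sum_{t_w>1}t_wx_w^2+2\sum_{t_w>1}t_w(f(w)-x_w)^2 .
\]
As $\sum_wt_w=2\lambda$, both the first sum and the number of $w$ with $t_w>1$ are at most $2M'$. The second sum is at most $2\Sigma$. The terms of the third are independent and satisfy $\E\exp\{c\,t_w(f(w)-x_w)^2\}\le2$. The right-hand side is therefore at most $C(M'+\Sigma)$ with probability at least $1-e^{-\Sigma}$.

Let $\rho=\Sigma_0^2/\{\lambda(M'+\Sigma_0)\}$, so that $\Sigma\ge\Sigma_0\ge\lambda\rho$. On the two events above, $\Delta\ge\rho/2$ and $p(f^2)+p'(f^2)\le C\Delta^2/\rho$. It remains to check that $\rho\ge cI/n$. If $\lambda s\ge M$, then $\Sigma_0\ge\lambda s/2\ge M'/2$, and $\rho\ge s/6$. Otherwise $(\lambda s)^2/(2M)\le\Sigma_0\le\lambda s\le M'$, and $\rho\ge\lambda^3s^4/(8M^2M')$.
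\end{proof}

\begin{lemma}\label{lem:inverse}
If $\varepsilon_0=\varepsilon_0(Q,\gamma)$ is small enough, any two triples in $\cU$ satisfy
\[
\|U-U'\|_2\le C\,\|T(U,V,W)-T(U',V',W')\|_2\qquad\text{and}\qquad\|U^{-1}\|_2\le C .
\]
\end{lemma}

\begin{proof}
For small $\varepsilon_0$, the diagonal entries of $U$ and $U'$ are at least $\gamma/4$. The second bound follows by diagonal dominance.

Let $x$ be the largest absolute entry of $U-U'$, $V-V'$ and $W-W'$. Expand $T-T'$ by changing one matrix at a time. In the remaining factors, replace $V,V',W$ by the identity and $U'$ by its diagonal. This gives
\[
(T-T')_{abc}=(U-U')_{ba}\ind_{b=c}+U'_{aa}(V-V')_{ab}\ind_{a=c}
+U'_{aa}(W-W')_{ac}\ind_{a=b}+O(\varepsilon_0x).
\]
The indices $a=c\ne b$ bound the off-diagonal entries of $V-V'$ by $C(\|T-T'\|_2+\varepsilon_0x)$. The indices $a=b\ne c$ do the same for $W-W'$. The diagonal entries obey the same bound, since the rows of these differences sum to zero. The indices $b=c$ then give it for $U-U'$. Hence $x\le C\|T-T'\|_2+C\varepsilon_0x$, and we choose $\varepsilon_0$ with $C\varepsilon_0\le1/2$.
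\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:vote}]
Call an event \emph{negligible} if its probability is at most $Ce^{-cn}$. Both losses are bounded by a constant, by Lemma~\ref{lem:inverse}. Since $I\le n$, negligible events do not affect the claimed bounds. Outside a negligible event, each true block has at least $\gamma n/4$ nodes in each of $\cA,\cB,\cC$. We first study the first run.

\textbf{A good candidate exists.}
Take for $z$ the restriction of $Z$ to $\cA$. For each $q<q'$, take a block $l$ and a direction given by the separation condition. At least $2\lambda$ dyads are available for each sample. For the purpose of the proof, draw $r$ and $r'$ as independent Poisson variables with mean $\lambda$, and extend the samples by independent draws if necessary. The need for an extension is negligible, and the counts are those of Lemma~\ref{lem:contrast}. So, outside a negligible event, there are allowed sizes $r,r'$ for which the conclusion of that lemma holds for every pair.

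As $\Delta\ge4n^{-2}$, some allowed threshold is within $\Delta/4$ of $(pf+p'f)/2$. Each average in Step 1 has at least $\gamma n/(8m)$ terms. Condition on $Z$ and on the dyads inside $\cA$. By Chebyshev's inequality, a comparison involving the true block of a node $i\notin\cA$ is wrong with probability at most $Cm/I$. Consequently, for $I$ large enough, there is a candidate of size $m_0\ge cI$ such that each of its votes is wrong with probability at most $\delta$.

\textbf{The selected candidate is good.}
Under the same conditioning, the votes of any fixed candidate are independent over $(i,v)$, because they read disjoint sets of dyads. The law of $g_v(i)$ depends on $i$ only through $Z_i$. For a fixed candidate and a fixed $y$, the count in \eqref{eq:accept} is within $\delta m|\cB|$ of its mean, except with probability at most $2\exp(-2\delta^2m|\cB|)$. There are at most $e^{Cn}$ pairs. Hence there is a constant $m_*$ such that, outside a negligible event, this holds for all pairs with $m\ge m_*$. We take $I$ so large that $m_0\ge m_*$.

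The good candidate is then accepted with $y=Z|_{\cB}$, so the selected size satisfies $m\ge m_0$. For a fixed candidate, let $P_q(a)$ be the probability that member $v$ votes $a$ for a node of block $q$, averaged over $v$. For the selected pair, the concentration just proved and \eqref{eq:accept} give
\begin{equation}\label{eq:mean}
\sum_{i\in\cB}\big(1-P_{Z_i}(y_i)\big)\le3\delta|\cB| .
\end{equation}
Let $\sigma(q)$ maximize $P_q$. Each block has at least $\gamma|\cB|/2$ nodes in $\cB$, and $P_q(a)\le1/2$ for $a\ne\sigma(q)$. So \eqref{eq:mean} implies
\begin{equation}\label{eq:sigma}
P_q(\sigma(q))\ge1-6\delta/\gamma=0.94,\qquad
\#\{i\in\cB:y_i\ne\sigma(Z_i)\}\le0.06\,\gamma|\cB| .
\end{equation}
Every class of $y$ therefore contains a node with $y_i=\sigma(Z_i)$. Thus $\sigma$ is onto, and it is a permutation. We name the true blocks so that it is the identity.

\textbf{The correction is accurate.}
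Now condition on $Z$ and on all dyads inside $\cA\cup\cB$, which fixes the selected panel. The variables $Y^t_i$, for $i\in\cC$ and $t=1,2,3$, are independent, and their laws depend only on $(t,Z_i)$. By \eqref{eq:sigma}, the average error probability within a committee is at most $0.18$. A wrong plurality requires at least half of the votes to be wrong. Hoeffding's inequality gives
\[
\P(Y^t_i\ne Z_i)\le e^{-m/15}\le\varepsilon:=e^{-cI}.
\]
We take $I$ so large that $\varepsilon\le\min(\varepsilon_0,0.03\gamma)$.

Let $\widehat U_{qa}$ be the proportion of nodes of $\cC$ with $(Z_i,Y^1_i)=(q,a)$, and let $U$ be its conditional mean. The row sums of $U$ are the true block frequencies in $\cC$. Let $V_{qb}$ and $W_{qc}$ be the probabilities that $Y^2_i=b$ and that $Y^3_i=c$ when $Z_i=q$. Then $(U,V,W)\in\cU$, and $\widehat T$ has mean $T(U,V,W)$. Each triple of votes equals $(Z_i,Z_i,Z_i)$ with probability at least $1-3\varepsilon$, so
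\[
\E\|\widehat T-T(U,V,W)\|_2^2+\E\|\widehat U-U\|_2^2\le C\varepsilon/n .
\]
By definition of the minimizer, $\|T(\check U,\check V,\check W)-T(U,V,W)\|_2\le2\|\widehat T-T(U,V,W)\|_2$. Lemma~\ref{lem:inverse} now yields
\begin{equation}\label{eq:U}
\E\|\check U-U\|_2+\E\|\check U-\widehat U\|_2\le C\sqrt{\varepsilon/n}.
\end{equation}

\textbf{The proportions.}
The same analysis applies to the other two runs, each with its own permutation. Outside a negligible event, the votes $Y^1$ of the first run have at most $0.06\gamma|\cC|$ errors. By \eqref{eq:sigma}, the correct relabeling of the second run then leaves at most $0.12\gamma|\cC|$ disagreements. Any other leaves at least $(0.5-0.12)\gamma|\cC|$. So the second run is correctly aligned, and likewise the third. Averaging \eqref{eq:U} over the three runs proves the bound on $\check\alpha$.

\textbf{The connection probabilities.}
The votes of the first run do not use the dyads inside $\cC$. Condition on $Z$ and on all other dyads. The mean of $\widehat P(w)$ is $\widehat U^{\intercal}\pi^*(w)\widehat U$, up to the missing terms $i=j$, whose total mass over $a,b,w$ is $1/|\cC|$. The variance of each entry of $\phi\widehat P_{ab}$ is at most its mean divided by $|\cC|^2$. By the Cauchy--Schwarz inequality, the expected $\ell^1$ distance from $\phi\widehat P_{ab}$ to its mean is at most $\sqrt L/|\cC|$. Finally,
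\[
\check\pi(w)-\pi^*(w)=(\check U^{\intercal})^{-1}
\big(\widehat P(w)-\check U^{\intercal}\pi^*(w)\check U\big)\check U^{-1}.
\]
Replacing $\check U$ by $\widehat U$ inside the parentheses costs at most $C\|\check U-\widehat U\|_2$ after summing over $w$. The second bound follows from \eqref{eq:U} and Lemma~\ref{lem:inverse}.
\end{proof}

\begin{Rem}
When $I\ge C$, the number of blocks need not be known. Run Steps 1 and 2 with $Q'$ labels for each $2\le Q'\le1/\gamma$, and choose $m_*$, depending only on $\gamma$, so that the union bound above holds for all of them. The argument following \eqref{eq:sigma} shows that an accepted pair of size at least $m_*$ gives a map from $[Q]$ onto $[Q']$. Such a pair exists for $Q'=Q$. So the largest $Q'$ admitting one equals $Q$ with probability at least $1-Ce^{-cn}$.
\end{Rem}

\section{Impossibility of consistent estimation}\label{app:lower}

\begin{theorem}\label{theo:lower}
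There is $\iota>0$, depending only on $(Q,\gamma)$, with the following property. If $I\le\iota$ and $s\le1/(16\Gamma)$, every estimator $\widetilde\alpha$ satisfies
\[
\sup_{\theta^*\in\Theta(K,s)}\P\big(d(\widetilde\alpha,\alpha^*)\ge1/Q-\gamma\big)\ge1/3 .
\]
\end{theorem}

We start with a second moment bound. Fix $\alpha$, let $\xi$ be as in \eqref{eq:xi}, and put $\epsilon_{(i,j)}=\xi_{Z_i}\xi_{Z_j}$. For a set $S$ of dyads, write $\epsilon_S=\prod_{e\in S}\epsilon_e$.

\begin{lemma}\label{lem:chi}
Let $\Xi$ be a random variable independent of $Z$. Suppose that, given $(\Xi,Z)$, a family of signs $b=(b_e)$ has density
\[
\sum_Sc_S(\Xi)\,\epsilon_S\prod_{e\in S}b_e,\qquad c_\emptyset=1,
\]
with respect to the uniform law on $\{\pm1\}^N$. Suppose that $\E c_S^2$ depends only on $|S|$, and that $\sum_S\E c_S^2\,x^{|S|}\le e^{\beta x}$ for $0\le x\le1$. Then the law of $(\Xi,b)$ is within total variation distance $\sqrt{\beta/n}$ of the law under which $b$ is uniform and independent of $\Xi$.
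\end{lemma}

\begin{proof}
We may assume $\beta\le n$. By orthogonality, the chi-square divergence between the two laws satisfies
\[
1+\chi^2=\sum_S\E c_S^2\,(\E\epsilon_S)^2=\sum_S\E c_S^2\;m_{|S|},
\]
where $m_j$ is the average of $(\E\epsilon_S)^2$ over the sets of size $j$. Let $Z'$ be an independent copy of $Z$, and put $O=n^{-1}\sum_i\xi_{Z_i}\xi_{Z'_i}$. Adding the nonnegative terms with repeated or diagonal pairs, we get
\[
\frac{N!}{(N-j)!}\,m_j\le\sum_{e_1,\dots,e_j\in[n]^2}(\E\,\epsilon_{e_1}\cdots\epsilon_{e_j})^2=\E(nO)^{2j}.
\]
Since $N!/(N-j)!\ge(N/\mathrm e)^j\ge(n^2/4)^j$, we have $m_j\le\E(4O^2)^j$. Now $O$ is an average of independent centered variables bounded by $1/4$. So $4O^2\le1$ and $\E e^{tO}\le e^{t^2/(32n)}$ for all $t$. Integrating the last bound against a Gaussian law gives
\[
1+\chi^2\le\E e^{4\beta O^2}\le\big(1-\beta/(2n)\big)^{-1/2}\le1+\beta/n .
\]
The total variation distance is at most $\sqrt{\chi^2}$.
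\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
For each $\alpha$ with coordinates at least $\gamma$, we construct a random $\pi$, independent of $Z$, with two properties. First, $(\alpha,\pi)\in\Theta(K,s)$ with probability $1-o(1)$. Second, the resulting law of $X$ is within total variation distance $C\sqrt\iota+o(1)$ of a law $\P_0$ that does not depend on $\alpha$. Here $C$ does not depend on $\iota$, and $o(1)$ refers to $n\to\infty$ for fixed $\iota$, uniformly in $K$ and $s$. Put $C_1=(128\Gamma)^3$.

\textbf{Case 1: $ns\le C_1\iota$.}
Identify two patterns with $\pm1$, and let $\pi_{ql}=B^t_{ql}$ with $t^2=\Gamma s$. Separation follows from \eqref{eq:sep}. Lemma~\ref{lem:chi} applies with $c_S=t^{|S|}$ and $\beta=N\Gamma s\le Cn\iota$.

\textbf{Case 2: $ns>C_1\iota$.}
Now $I$ equals the second term in its definition, and $I<ns/C_1$. Hence
\begin{equation}\label{eq:Mlarge}
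M>128\,\Gamma n^2s>\iota n .
\end{equation}

\emph{The prior.} Put
\[
L=M/4,\qquad H=\min(L,N)/2,\qquad\kappa=16\,\Gamma Ns/L .
\]
Then $\kappa\le1/2$ by \eqref{eq:Mlarge}, and $\kappa L\le N$. Identify $2L$ nonzero patterns with the pairs $(u,b)\in[L]\times\{\pm1\}$. Independently, declare each $u\in[L]$ \emph{heavy} with probability $H/L$ and \emph{light} otherwise. A heavy $u$ has weight $\omega_u=1$ and $\zeta_u=0$. A light $u$ has weight $\omega_u=\kappa$ and a uniform random sign $\zeta_u$. Let $\omega_0=N$, $\zeta_0=0$ and $\Omega=\sum_{u=0}^L\omega_u$, and define
\[
\pi_{ql}(0)=\frac N\Omega,\qquad\pi_{ql}(u,b)=\frac{\omega_u}\Omega\,B^{\zeta_u}_{ql}(b).
\]
With probability $1-o(1)$, at least $L/4$ values are light and at most $N$ are heavy. Then $\Omega\le3N$, and the light patterns have total mass at least $\kappa L/(12N)\ge\Gamma s$. By \eqref{eq:sep}, the parameter is in $\Theta(K,s)$.

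Write $X_e=(U_e,b_e)$. When $X_e=0$, set $U_e=0$ and let $b_e$ be an independent uniform sign. Given the weights, the $U_e$ are independent with law $(\omega_u/\Omega)_u$, and independent of $Z$. We realize them as the indices of the first $N$ arrivals of independent Poisson processes with rates $\omega_0,\dots,\omega_L$. Let $\tau$ be the time of the $N$th arrival, let $\Xi=(U,\tau)$, and let $k_u=\#\{e:U_e=u\}$. The law of $\Xi$ does not depend on $\alpha$. We take for $\P_0$ the law of $X$ obtained by making the signs uniform and independent of $\Xi$.

\emph{The posterior.} Given the weights, the density of $\Xi$ is
\[
\frac{\tau^{N-1}}{(N-1)!}\prod_{u=0}^L\omega_u^{k_u}e^{-\tau\omega_u}.
\]
The pairs $(\omega_u,\zeta_u)$ are therefore independent given $\Xi$. The conditional probability $\rho_u$ that $u$ is light depends only on $(k_u,\tau)$. Bounding it by the posterior odds gives
\begin{equation}\label{eq:rho}
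\rho_u\le(L/H)\,e^{\tau}\kappa^{k_u}.
\end{equation}
Given $(\Xi,Z)$, the signs have a density of the form in Lemma~\ref{lem:chi}, with $c_S=\E[\prod_{e\in S}\zeta_{U_e}\mid\Xi]$. This coefficient vanishes unless every value of $U$ on $S$ is nonzero and occurs an even number of times. In that case it is the product of $\rho_u$ over the distinct values. For $0\le x\le1$, it follows that
\[
\sum_Sc_S^2x^{|S|}=\prod_{u=1}^L\Big(1+\rho_u^2\sum_{j\ge1}\binom{k_u}{2j}x^{2j}\Big)\le e^{\beta x},
\qquad\beta=\sum_{u=1}^L\rho_u^2\,2^{k_u}\,\ind_{k_u\ge2}.
\]
Given the counts $(k_u)$ and $\tau$, the number $\beta$ is fixed and $U$ is a uniform arrangement of its values over the dyads. So the conditional mean of $c_S^2$ depends only on $|S|$. Applying Lemma~\ref{lem:chi} conditionally, we bound the distance from the law of $X$ to $\P_0$ by
\[
\P(\tau>2)+\big(\E[\beta\,\ind_{\tau\le2}]/n\big)^{1/2}.
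\]
The first term is $o(1)$, because $\Omega\ge N$. In the second, one factor $\rho_u$ may be replaced by the indicator that $u$ is light, and the other is bounded by \eqref{eq:rho}. The process of a light $u$ has two or more arrivals before time $2$ with probability at most $2\kappa^2$. As $2\kappa\le1$, we obtain
\[
\E[\beta\,\ind_{\tau\le2}]\le L\cdot\frac LH\,e^2(2\kappa)^2\cdot2\kappa^2
\le C\,\frac{n^8s^4}{M^2\min(M,n^2)}=CnI\le Cn\iota .
\]
This proves the two properties in Case 2.

\textbf{Conclusion.}
Apply the construction to the uniform vector and to the vector $\alpha^\circ$ of \eqref{eq:alphaprime}. The two corresponding events $\{d(\widetilde\alpha,\alpha)<1/Q-\gamma\}$ are disjoint, so one of them has $\P_0$-probability at most $1/2$. Under the matching prior, its complement has probability at least $1/2-C\sqrt\iota-o(1)$. This prior gives mass $o(1)$ to parameters outside $\Theta(K,s)$. Taking $\iota$ small and then $n$ large completes the proof.
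\end{proof}

\end{document}
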